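\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs,enumerate,fullpage}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}

\title[The free product is reached in finite time]{Liberation process associated with finite-dimensional algebras: the free product is reached in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The free Jacobi process describes two projections, one of which is rotated by a free unitary Brownian motion. We replace the projections by finitely many finite-dimensional algebras in arbitrary position. We prove that after a finite time, the rotated algebras generate a $C^*$-algebra isomorphic to their reduced free product, each of them being unitarily conjugate to the corresponding free factor. For a fixed number of algebras of index at most $D$, the time $\log D+\log\log(3D)+O(1)$ suffices. For two copies of the same algebra, no such isomorphism exists before the time $\log D-\log 16$ if its index is $D$, nor at any time if it is infinite-dimensional. The proof rests on exact relations between conditional expectations onto the generated algebra, which hold at every positive time.
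\end{abstract}
\maketitle

\section{Background and motivation}
Let $(\mathscr A,\tau)$ be a von Neumann algebra with a faithful normal tracial state, let $P\in\mathscr A$ be a projection and let $(Y_t)_{t\ge0}$ be a free unitary Brownian motion (\cite{Bi1}) which is free from $P$. The operators $PY_tPY_t^*P$ form the free Jacobi process associated with $P$ (\cite{De1}). Their spectral distributions are encoded by those of the unitaries $RY_tRY_t^*$, $R:=2P-1$, which evolve along an explicit flow (\cite{DHm}). Demni computed the local inverse of this flow in \cite{De2} and raised the following question. When $\tau(P)\neq1/2$, the limiting distribution of $RY_tRY_t^*$ has a disconnected support: is this feature of the limit already present at a finite time? The inverse of the flow was later extended to the disc in \cite{DH}, and the spectral distribution was described for two arbitrary projections in \cite{Ham} (see also \cite{CK}, \cite{IU}).

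These works use the fact that two projections generate an algebra of $2\times2$ matrix-valued functions of one spectral variable. The question above therefore asks whether the generated $C^*$-algebra takes its limiting shape in finite time. In this form it makes sense for any number of projections, although no description by a spectral variable is then available. The present paper answers it in that generality.

Let $A_0,\dots,A_m$ be unital $C^*$-subalgebras of $\mathscr A$, with no assumption on their relative position, and let $M_0$ be the von Neumann algebra they generate. Let $Y_1,\dots,Y_m$ be free unitary Brownian motions which are free from each other and from $M_0$. Put $Y_0:=1$ and
\begin{equation*}
B_i(t):=Y_i(t)A_iY_i(t)^*,\qquad \mathcal C_t:=C^*(B_0(t),\dots,B_m(t)).
\end{equation*}
This is Voiculescu's liberation process (\cite{Vo1}); the choice $A_0=\C$ gives the version in which all the algebras move. The $B_i(t)$ become free in the limit $t\to\infty$. We say that the family is \emph{liberated at time $t$} if there are unitaries $w_1,\dots,w_m\in\mathcal C_t$ such that
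\begin{equation*}
A_0,\quad w_1B_1(t)w_1^*,\quad\dots,\quad w_mB_m(t)w_m^*
\end{equation*}
are free \emph{and generate} $\mathcal C_t$. In that case $(\mathcal C_t,\tau)$ is isomorphic to the reduced free product $A_0*_r\dots*_rA_m$, and $\mathcal C_t''$ to the corresponding free product of von Neumann algebras.

If $A=\bigoplus_kM_{n_k}(\C)$ and the minimal projections of the $k$-th block have trace $\lambda_k$, the \emph{index} of $A$ is
\begin{equation*}
D(A):=\max_k\,n_k/\lambda_k.
\end{equation*}
It equals $n$ for $\C^n$ with uniform weights and $n^2$ for $M_n(\C)$.

\begin{thrm}\label{Main}
For each $m\ge1$ there is a constant $C_m$ with the following property. If $A_0,\dots,A_m$ are finite-dimensional with indices at most $D$ then, whatever their initial position, the family is liberated at every time
\begin{equation}\label{Time}
t\ge\log D+\log\log(3D)+C_m,
\end{equation}
and one can take $\|w_i-1\|\le C_me^{-t/2}$.
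\end{thrm}

The setting of \cite{De2}, where an algebra is liberated from itself, shows that the leading term of \eqref{Time} cannot be improved in general and that finite dimensionality cannot be dropped.

\begin{thrm}\label{Sharp}
Let $m=1$ and $A_0=A_1=A$.
\begin{enumerate}[(i)]
\item If $A$ is finite-dimensional and $0<t<\log D(A)-\log16$, the pair is not liberated at time $t$. If in addition $t\ge4$ and $n_k/\lambda_k$ does not depend on $k$, then $K_1(\mathcal C_t)\ne0$, and $\mathcal C_t$ is not even abstractly isomorphic to $A*_rA$.
\item If $A$ is infinite-dimensional, the pair is not liberated at any time $t>0$.
\end{enumerate}
\end{thrm}

Thus an algebra is liberated from itself in finite time if and only if it is finite-dimensional, and the time needed is $(1+o(1))\log D(A)$ as the index grows.

The closest earlier results are the free transport theorems initiated by Guionnet and Shlyakhtenko \cite{GS} and extended in \cite{DGS}, \cite{HN}, \cite{JLS}. They apply to laws given by a regular potential which is nearly quadratic or suitably convex. Here no potential is given, and the initial law need not admit matrix approximations. Exact results on the liberation process have mostly concerned two projections (see \cite{BGL} and the introduction of \cite{Ued}), and to our knowledge the isomorphism class of $\mathcal C_t$ was not known beyond that case.

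We borrow from \cite{OV}, \cite{KM}, and in the free setting from \cite{DGS}, \cite{JLS}, the idea of transporting along the velocity field of a heat flow. By \cite{Vo1}, this field is the conditional expectation onto $\mathcal C_t''$ of a function of $Y_i(t)$. The difficulty is that such an expectation has no reason to lie in $\mathcal C_t$, let alone to be a Lipschitz function of the generators. We overcome it by deriving a finite system of exact relations, which takes the place of the scalar flow of \cite{DHm}, \cite{De2}. Its one-variable prototype is Biane's kernel for processes with free increments (\cite{Bi3}), and its derivation is in the spirit of Voiculescu's coalgebra approach to subordination (\cite{Vo2}).

Section 2 establishes this system for every $t>0$. In section 3 we solve it, under \eqref{Time}, in an algebra of differentiable noncommutative functions. Section 4 constructs and inverts the resulting flow, which proves Theorem \ref{Main}. Theorem \ref{Sharp} is proved in section 5, and the last section contains consequences and open questions.

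\section{From the liberation process to a finite system}
In this section $t>0$ is arbitrary and is omitted from most notations. We set $\epsilon:=e^{-t/2}$. Let $M$ be the von Neumann algebra generated by $M_0,Y_1,\dots,Y_m$, let $\mathcal N$ be the algebra generated by $B_0,\dots,B_m$, and let $N$ be its weak closure. We denote by $\Phi:M\to N$ the trace-preserving conditional expectation, extended to $L^1$, and we write
\begin{equation*}
\Cov(g,f):=\Phi(gf)-\Phi(g)\Phi(f).
\end{equation*}

\subsection{Functions on the circle}
Let $\eta_t$ be the distribution of $Y_t$, let $m_n$ be its (real) moments and let $\psi(z):=\sum_{n\ge1}m_nz^n$. According to \cite[section 4.2]{Bi2}, the Herglotz transform $K:=1+2\psi$ is continuous on the closed unit disc and satisfies
\begin{equation}\label{Biane}
\frac{K(z)-1}{K(z)+1}\,e^{tK(z)/2}=z.
\end{equation}
Moreover $m_1=\epsilon$, and the support of $\eta_t$ is the whole circle $\T$ when $t\ge4$. The density of $\eta_t$ with respect to the Haar measure is $\rho:=1+\psi+\bar\psi$. We shall use two more continuous functions on $\T$:
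\begin{equation}\label{DefG}
\xi:=\bar\psi-\psi,\qquad G:=\frac{z}{\psi\,(1+\bar\psi)}=\frac{e^{tK/2}}{|1+\psi|^2}.
\end{equation}

\begin{lem}\label{Pos}
For every $t>0$, the real part of $G$ is strictly positive on $\T$.
\end{lem}
\begin{proof}
Let $|z|<1$ and write $K(z)=u+iy$, so that $u>0$. Taking moduli in \eqref{Biane} gives $y^2<4u/(e^{tu}-1)-(1-u)^2$. With $v:=tu$ and $b:=v/(e^v-1)$, we get
\begin{equation*}
\Big(\frac{ty}{2}\Big)^2<tb-\frac{(t-v)^2}{4}\le vb+b^2=\Big(\frac{v/2}{\sinh(v/2)}\Big)^2\le1.
\end{equation*}
By continuity, $|\arg G|\le1<\pi/2$ on $\T$, where $G$ does not vanish.
\end{proof}

\subsection{Integration by parts}
Fix $i\ge1$, write $Y=Y_i$, and identify a function $f$ on $\T$ with $f(Y)$. Let $M_{(i)}$ be the von Neumann algebra generated by $M_0$ and the $Y_k$, $k\ne i$. Since $\eta_t$ has infinite support, the algebra generated by $M_{(i)}$ and $Y^{\pm1}$ is an algebraic free product. It carries the derivation of \cite{Vo1},
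\begin{equation*}
\partial M_{(i)}=0,\qquad\partial Y=1\otimes Y,\qquad\partial Y^*=-Y^*\otimes1,
\end{equation*}
for which we write $\partial p=\sum p'\otimes p''$. We have $\partial b=1\otimes b-b\otimes1$ on $B_i$ and $\partial=0$ on the other $B_k$. Hence $\partial\mathcal N\subset\mathcal N\otimes\mathcal N$. Set
\begin{equation*}
\Pi:=(\tau\otimes\id)\partial,\qquad\Pi':=(\id\otimes\tau)\partial,\qquad Lf:=\xi f-\Pi f.
\end{equation*}
From $\partial(g^*)=-\sum g''^*\otimes g'^*$ we get $\Pi'g=-(\Pi g^*)^*$. Operators of this kind were estimated in \cite{Dab}; here they are explicit. Let $P_+$ be the projection onto the strictly positive Fourier modes.

\begin{lem}\label{IBP}
The maps $\Pi,\Pi'$ extend to bounded operators on $L^2(M)$ which preserve $L^2(N)$, and
\begin{equation}\label{Lf}
Lf=\bar\psi f-P_+(\rho f),\qquad f\in C(\T).
\end{equation}
For all $f,g\in M$ and $p\in\mathcal N$,
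\begin{gather}
\tau\big([g\xi f-g\,\Pi f-(\Pi'g)f]\,p\big)=\sum\tau(fp')\tau(p''g),\label{SD}\\
\Cov(g,Lf)=\Cov(g,\xi)\Phi(f)+\Cov(\Pi'g,f).\label{Stein}
\end{gather}
\end{lem}
\begin{proof}
On Laurent polynomials, $\Pi$ is determined by
\begin{equation}\label{Rec}
\Pi1=0,\qquad\Pi(zf)=z\,\Pi f+z\,\tau(f).
\end{equation}
The map $f\mapsto P_+(\rho f)-\psi f$ obeys the same rules, so it equals $\Pi$. It is bounded on $L^2(\eta_t)$ because $\rho$ and $\psi$ are bounded. This gives \eqref{Lf}, and integrating against $\rho$ gives $\tau(\Pi f)=\tau(\xi f)$.

Let $\mathcal H$ be the closed span of $1$ and of the reduced words (alternating products of centred letters) whose first letter is in $M_{(i)}$. Multiplication identifies $L^2(\eta_t)\otimes\mathcal H$ with $L^2(M)$. If $w$ is such a word, freeness gives $(\tau\otimes\id)(f\,\partial w)=0$, that is, $\Pi(fw)=(\Pi f)w$. Hence $\Pi$ and $\Pi'$ are bounded on $L^2(M)$, and $(\tau\otimes\tau)\partial=\tau(\xi\,\cdot)$ on the whole domain of $\partial$. Both operators preserve $\mathcal N$, hence $L^2(N)$. Applying the last identity to $fpg$ yields \eqref{SD} for $f,g$ in the domain of $\partial$. The general case follows by $L^2$-continuity.

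Now apply \eqref{SD} to $\mathring f:=f-\Phi(f)$ and $\mathring g:=g-\Phi(g)$. The right-hand side vanishes since $p',p''\in N$. As $\Pi\Phi(f)$ and $\Pi'\Phi(g)$ lie in $L^2(N)$, we obtain
\begin{equation*}
\Phi(\mathring g\,\xi\mathring f)=\Cov(g,\Pi f)+\Cov(\Pi'g,f).
\end{equation*}
The left-hand side equals $\Cov(g,\xi f)-\Cov(g,\xi)\Phi(f)$, whence \eqref{Stein}.
\end{proof}

By Lemma \ref{Pos}, the operator $\gamma:=\Phi(G)$ is invertible. The basic unknowns of our system are
\begin{equation*}
x:=\Phi(Y),\qquad\sigma:=\gamma^{-1}.
\end{equation*}
The operator $j:=\Phi(\xi)$ is, up to sign, the liberation gradient of \cite{Vo1}.

\begin{prop}\label{RankTwo}
Let $t>0$ and let the algebras $A_k$ be arbitrary. Then
\begin{equation}\label{Grad}
j=x^*\sigma^*-\sigma x.
\end{equation}
Moreover, if $f\in M$ and $\Pi f$ is a scalar, then
\begin{equation}\label{Two}
\Phi(\xi f)=x^*\sigma^*\Phi(f)-\sigma\Phi(Yf),\qquad
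\Phi(\xi Yf)=\sigma^*\Phi(f)-x\sigma\Phi(Yf).
\end{equation}
\end{prop}
\begin{proof}
The functions $1/(1+\psi)$ and $z/\psi=e^{tK/2}/(1+\psi)$ belong to the disc algebra, and $\rho G=z/\psi+z/(1+\bar\psi)$. Therefore
\begin{equation*}
P_+(\rho G)=\frac z\psi-\frac1\epsilon+z,\qquad P_+(\rho\bar G)=\frac{\bar z}{1+\psi}-\bar z+\epsilon.
\end{equation*}
Together with \eqref{Lf} and \eqref{DefG}, this gives
\begin{equation}\label{Special}
L\bar G=\bar z-\epsilon,\qquad LG+G=\epsilon^{-1}-z,\qquad \bar zG-z\bar G=|G|^2\xi.
\end{equation}
The first identity also reads $\Pi'G=G\xi+z-\epsilon$. Thus \eqref{Stein} for the pair $(G,\bar G)$ is
\begin{equation*}
\Phi(\bar zG)-\gamma x^*=-\gamma j\gamma^*+\Phi(|G|^2\xi+z\bar G)-x\gamma^*.
\end{equation*}
By the third identity, $\gamma j\gamma^*=\gamma x^*-x\gamma^*$, which is \eqref{Grad}.

If $\Pi f$ is a scalar, so is $\Pi'(f^*)$, and \eqref{Stein} for the pair $(f^*,\bar G)$ gives
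\begin{equation}\label{CovXi}
\Cov(f^*,\xi)=\Cov(f^*,Y^*)\,\sigma^*.
\end{equation}
Since $\xi^*=-\xi$, the adjoint relation is $\Cov(\xi,f)=-\sigma\Cov(Y,f)$. Combined with \eqref{Grad}, this is the first half of \eqref{Two}. Next, \eqref{CovXi} with $f=Y^*$ gives $\Cov(Y,\xi)=(1-xx^*)\sigma^*$. As $\Pi'Y=\epsilon$, the identity \eqref{Stein} with $g=Y$ becomes
\begin{equation}\label{First}
\Cov(Y,Lf)=(1-xx^*)\,\sigma^*\Phi(f),\qquad f\in M.
\end{equation}
When $\Pi f$ is a scalar, the left-hand side is $\Phi(\xi Yf)-x\Phi(\xi f)$, and the second half of \eqref{Two} follows from the first.
\end{proof}

\subsection{The system}
From now until the end of section 4, the algebras $A_i$ are finite-dimensional with indices at most $D$. We restore the subscript $i$ in $\xi_i,\Pi_i,x_i,\sigma_i,j_i$.

For $0\le i\le m$, let $(a_{i\alpha})_\alpha$ be the orthonormal basis of $A_i$ made of normalized matrix units, and let $b_{i\alpha}:=Y_ia_{i\alpha}Y_i^*$. Define
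\begin{equation*}
S_i(v):=\sum_\alpha b_{i\alpha}vb_{i\alpha}^*,\qquad I_i:=S_i(1),\qquad
c_i:=\sum_\alpha b_{i\alpha}\otimes(a_{i\alpha}^*)^{\op}\in N\otimes M_0^{\op},
\end{equation*}
and identify $N$ with $N\otimes1$. The following facts are checked on matrix units. The element $I_i$ is central in $B_i$ and equals $n_k/\lambda_k$ on the $k$-th block, so $\|S_i\|\le D$. The range of $S_i$ commutes with $B_i$. Finally, $c_i^*=c_i$, $c_i^2=I_ic_i$ and $(\id\otimes\tau)(c_i)=1$. Consequently
\begin{equation*}
d_i:=I_i^{-1/2}c_i
\end{equation*}
is a self-adjoint square root of $c_i$, and $\|d_i\|\le\sqrt D$.

The algebraic tensor product $N\otimes M_0^{\op}$ acts on $L^2(M)$ by $(n\otimes a^{\op})v=nva$. It also acts on linear maps $F:M_0\to N$ by $((n\otimes a^{\op})\cdot F)(y)=nF(ay)$. For instance $(c_i\cdot\tau)(y)=Y_iE_{A_i}(y)Y_i^*$, where $E_{A_i}$ is the conditional expectation onto $A_i$. Set
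\begin{equation*}
F_{ik}(y):=\Phi(Y_iyY_k^*),\qquad\Lambda_0:=\sum_{i=1}^mS_0(x_i^*\sigma_i^*),\qquad\Lambda_i:=S_i(x_i\sigma_i)\quad(i\ge1),
\end{equation*}
and let $\mu_i(f):=\Phi(f(Y_i))$, $f\in C(\T)$, be the conditional distribution of $Y_i$. We regard $\mu_i$ as an $N$-valued distribution on $\T$, which can be multiplied on the left by smooth $N$-valued functions.

\begin{prop}\label{System}
For every $t>0$, $1\le i\le m$ and $0\le k\le m$,
\begin{equation}\label{Lin}
(1+\Lambda_0)F_{0k}-\sum_{l=1}^mc_0\sigma_l\cdot F_{lk}=\delta_{0k}\,c_0\cdot\tau,\qquad
(1+\Lambda_i)F_{ik}-c_i\sigma_i^*\cdot F_{0k}=\delta_{ik}\,c_i\cdot\tau.
\end{equation}
Moreover $\|x_i\|<1$ and $q_i\mu_i=\eta_t$, where
\begin{equation}\label{Defq}
q_i(z):=(\bar z-x_i^*)(1-x_ix_i^*)^{-1}(z-x_i)+(z-x_i)\sigma_i+(\bar z-x_i^*)\sigma_i^*.
\end{equation}
\end{prop}
\begin{proof}
Let $f=yY_k^*$ with $y\in M_0$. Then $\Pi_if=-\delta_{ik}\tau(f)$ is a scalar. There are three steps.

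In the first step, we apply \eqref{SD} with $g=a_{0\alpha}$ and with $a_{0\alpha}^*f$ in place of $f$, and we sum over $\alpha$ and $i\ge1$. The right-hand side becomes $\sum\tau(fp'E_{A_0}(p''))$, where now $\sum p'\otimes p''=\sum_i\partial_ip$. It only depends on the image of this tensor in $\mathcal N\otimes_{A_0}\mathcal N$. There the derivations $\sum_i\partial_i$ and $p\mapsto1\otimes p-p\otimes1$ agree on every $B_l$, hence on $\mathcal N$. So the right-hand side is $\tau((E_{A_0}(f)-f)p)$. On the left, $\Pi_i'a_{0\alpha}=0$, and $\sum_{i,\alpha}a_{0\alpha}\Pi_i(a_{0\alpha}^*f)=-(1-\delta_{0k})E_{A_0}(f)$. Therefore
\begin{equation}\label{SD0}
\Phi(f)+\sum_{i=1}^m\Phi(S_0(\xi_i)f)=\delta_{0k}E_{A_0}(y).
\end{equation}
Applying the first formula of \eqref{Two} to each $a_{0\alpha}^*f$ gives the first equation of \eqref{Lin}.

In the second step, we fix $i\ge1$ and apply \eqref{SD} with $g=b_{i\alpha}$ and with $b_{i\alpha}^*Y_if=Y_ia_{i\alpha}^*f$ in place of $f$. After summation over $\alpha$, the right-hand side is $\sum\tau(Y_ifp'E_{B_i}(p''))$. It vanishes because $\partial_ip=0$ in $\mathcal N\otimes_{B_i}\mathcal N$. On the left,
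\begin{equation*}
\sum_\alpha b_{i\alpha}\Pi_i(Y_ia_{i\alpha}^*f)=I_iY_if-\delta_{ik}Y_iE_{A_i}(y)Y_i^*,\qquad
\sum_\alpha(\Pi_i'b_{i\alpha})b_{i\alpha}^*=1-I_i.
\end{equation*}
Hence
\begin{equation}\label{SDi}
\Phi(Y_if)-\Phi(S_i(\xi_i)Y_if)=\delta_{ik}Y_iE_{A_i}(y)Y_i^*.
\end{equation}
Applying the second formula of \eqref{Two} to each $a_{i\alpha}^*f$ gives the second equation of \eqref{Lin}. Taking $y=1$ and $k\in\{0,i\}$ in \eqref{SDi}, we also find $x_i=\Phi(S_i(\xi_i)(Y_i-x_i))$. The Schwarz inequality gives $x_i^*x_i\le\|S_i(\xi_i)\|^2(1-x_i^*x_i)$, so $\|x_i\|<1$.

In the third step we drop the subscript $i$. Since $\Pi'Y^*=-Y^*$, the identity \eqref{Stein} gives $\Cov(Y^*,Lf+f)=\Cov(Y^*,\xi)\Phi(f)$ for all $f\in M$. The choice $f=G$ determines the coefficient by \eqref{Special}, and we get
\begin{equation}\label{Second}
\Cov(Y^*,Lf+f)=-(1-x^*x)\,\sigma\Phi(f).
\end{equation}
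For a Laurent polynomial $f$, put $H(f):=\Phi(Lf)$. This defines a distribution, since $\|H(z^n)\|=O(1+|n|)$. By \eqref{Rec}, we have $zLf=L(zf)+z\tau(f)$ and $\bar zLf=L(\bar zf)-\tau(\bar zf)$. So \eqref{First} and \eqref{Second} read
\begin{equation*}
(z-x)H+x\eta_t=(1-xx^*)\sigma^*\mu,\qquad(\bar z-x^*)(H+\mu)-\bar z\eta_t=-(1-x^*x)\sigma\mu.
\end{equation*}
Consider the operator Poisson kernel
\begin{equation*}
W:=\bar z(\bar z-x^*)^{-1}+(z-x)^{-1}x=(z-x)^{-1}(1-xx^*)(\bar z-x^*)^{-1}=(\bar z-x^*)^{-1}(1-x^*x)(z-x)^{-1}.
\end{equation*}
Eliminating $H$ gives $\mu+W[(z-x)\sigma+(\bar z-x^*)\sigma^*]\mu=W\eta_t$. It remains to multiply by $W^{-1}$.
\end{proof}

\begin{remark}
When $m=1$ and $A_0=A_1$, the first equation of \eqref{Lin} at $y=1$, for $k=0,1$, gives
\begin{equation*}
x^*=\Big(\sum_\alpha a_{0\alpha}\,\sigma\,Ya_{0\alpha}^*Y^*\Big)(1-xx^*).
\end{equation*}
The relations $q\mu=\eta_t$ and $\sigma^{-1}=\mu(G)$ do not involve the algebra. The flow of \cite{De2} splits in the same way: the rank of $P$ enters algebraically, and time enters only through the map \eqref{Biane}.
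\end{remark}

\section{Solution of the system: contraction principle}
In this section and the next, the constants in $O(\cdot)$ depend only on $m$. We assume that $t\ge1$ and that
\begin{equation*}
\beta:=\sqrt{Dte^{-t}}\le\beta_0,
\end{equation*}
where $\beta_0\le1$ is a small constant depending only on $m$. This holds under \eqref{Time} if $C_m$ is large. It implies $\epsilon\sqrt D\le\beta$, and it forces $t$ to be large.

Equation \eqref{Biane} reads $\psi=\epsilon z(1+\psi)e^{-t\psi}$. For large $t$ and $|z|\le2$, the right-hand side is a contraction of the disc $\{|\psi|\le4\epsilon\}$. Its fixed point is smooth in $(t,z)$, analytic in $z$, and equal to $\psi(z)$ near the origin, hence on the closed unit disc. So $\xi$ is smooth in $(t,z)$, $\eta_t$ tends to the Haar measure, and by \eqref{DefG}
\begin{equation}\label{EstG}
\|\epsilon G-1\|_\infty=O(t\epsilon).
\end{equation}

\subsection{Norm estimates}
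The trivial bound for $\|d_0d_i\|$ is $D$. Freeness improves it to $O(\sqrt D)$, and this gain produces the leading term of \eqref{Time}. The next lemma is valid for every $t>0$.

\begin{lem}\label{Norm}
Let $i\ge1$. If $(a_\alpha)$ is a finite orthonormal family in $M_0$ with $\|\sum a_\alpha a_\alpha^*\|\le D$, then
\begin{equation*}
\Big\|\sum_\alpha a_\alpha(Y_i-\epsilon)a_\alpha^*\Big\|\le4\sqrt D.
\end{equation*}
Besides, $\|d_0d_i\|\le\epsilon D+4\sqrt D$, both in $N\otimes_{\min}M_0^{\op}$ and as an operator on $L^2(M)$.
\end{lem}
\begin{proof}
With the notation of the proof of Lemma \ref{IBP}, let $Q$ be the projection onto $(L^2(\eta_t)\ominus\C)\otimes\mathcal H$. It commutes with the right action of $M_0$. For the left action, $QyQ=\tau(y)Q$ when $y\in M_0$, and $(1-Q)(Y_i-\epsilon)(1-Q)=0$. Thus $Y_i-\epsilon=Q(Y_i-\epsilon)+(1-Q)(Y_i-\epsilon)Q$, and for all operators $v,v'$,
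\begin{equation}\label{Khin}
\|v(Y_i-\epsilon)v'\|\le2\|vQ\|\,\|v'\|+2\|v\|\,\|Qv'\|.
\end{equation}
The same holds on any multiple of $L^2(M)$. For the first claim, take for $v$ the row $(a_\alpha)$ and $v'=v^*$. Then $\|v\|\le\sqrt D$ and $\|vQ\|\le1$.

For the second claim, work on $L^2(M)\otimes L^2(M_0)$ or on $L^2(M)$, and take $v=d_0$ and $v'=Y_i^*d_iY_i$. Both are self-adjoint of norm at most $\sqrt D$, and $Qv^2Q=Qv'^2Q=Q$. Finally $\|d_0d_i\|=\|vY_iv'\|$.
\end{proof}

\subsection{Differentiable elements}
Let $\mathcal P$ be the unital algebraic free product of $A_0,\dots,A_m$ and let $\F$ be their full $C^*$-free product. Let $\pi_t:\F\to\mathcal C_t$ send $a\in A_i$ to $Y_i(t)aY_i(t)^*$, and put $\tau_t:=\tau\circ\pi_t$.

Let $\mathcal G\supset\F$ be the universal $C^*$-algebra generated by $\F$ and $m$ skew-adjoint contractions $h_1,\dots,h_m$, and put $h_0:=0$. Define a $*$-derivation $\nabla:\mathcal P\to\mathcal G$ by
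\begin{equation*}
\nabla a:=[h_i,a],\qquad a\in A_i.
\end{equation*}
It is closable, being a restriction of the generator of the automorphism group of $\mathcal G$ which fixes the $h_i$ and conjugates $A_i$ by $e^{sh_i}$. The domain $\F^1\subset\F$ of its closure is a Banach $*$-algebra for each of the equivalent norms
\begin{equation*}
\|p\|_\kappa:=\|p\|+\kappa\|\nabla p\|,\qquad\kappa>0.
\end{equation*}
In the same way, the closure of $\nabla\otimes\id$ on $\mathcal P\otimes M_0^{\op}$ defines a Banach $*$-algebra $\mathcal T^1\subset\F\otimes_{\min}M_0^{\op}$. If $Z\in\mathcal T^1$ is self-adjoint, Duhamel's formula gives $\|\nabla e^{isZ}\|\le|s|\,\|\nabla Z\|$. By Fourier inversion, $\chi(Z)\in\mathcal T^1$ for every $\chi\in C_c^\infty(\mathbb R)$.

\begin{prop}\label{Lift}
If $\beta_0$ is small enough and $T\ge1$ satisfies $DTe^{-T}\le\beta_0^2$, there are continuous maps $V_i:[T,\infty)\to\F^1$, $1\le i\le m$, with skew-adjoint values, such that
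\begin{equation*}
\pi_t(V_i(t))=-\tfrac12\,j_i(t),\qquad\|V_i(t)\|_\kappa=O(e^{-t/2}),
\end{equation*}
for some $\kappa>0$ independent of $t$.
\end{prop}
\begin{proof}
We write the system as a fixed point equation, check that the true conditional expectations solve it, and then solve it in $\F^1$.

\emph{The fixed point equation.} Let $\mathcal T$ be a unital Banach $*$-algebra and let $\mathcal B$ be a closed unital $*$-subalgebra. Suppose we are given elements $d_0,\dots,d_m,X_1,\dots,X_m$ of $\mathcal T$ and linear maps $\E_{ik}:\mathcal T\to\mathcal B$ with
\begin{equation}\label{Data}
\|d_i\|\le2\sqrt D,\qquad\|X_i\|\le7\sqrt D,\qquad\|\E_{ik}\|\le2.
\end{equation}
To $u=(\Lambda_0,\dots,\Lambda_m,s_1,\dots,s_m)\in\mathcal B^{2m+1}$ we attach the matrix $Z=(Z_{ik})_{0\le i,k\le m}$ whose only nonzero entries are
\begin{equation*}
Z_{ii}:=-\Lambda_i\quad(i\ge0),\qquad Z_{0i}=Z_{i0}^*:=\epsilon X_i+D^{-1}d_0s_id_i\quad(i\ge1).
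\end{equation*}
We then put $\sigma_i:=\epsilon+s_i/D$ and $x_i:=\E_{i0}([(1-Z)^{-1}]_{i0})$, and we define $q_i$ by \eqref{Defq}. Let $\Psi_t(u)$ be the vector with components
\begin{equation*}
\Lambda_i':=\E_{ii}\big([Z^2(1-Z)^{-1}]_{ii}\big),\qquad
s_i':=D\epsilon\Big\{\Big(1+\int_\T(\epsilon G-1)\,q_i^{-1}\,d\eta_t\Big)^{-1}-1\Big\}.
\end{equation*}
Consider the ball $\{\|u\|\le r\}$ for the maximum norm, with $r$ and $\beta_0$ small. On it, $Z$, $x_i$ and $q_i-1$ are $O(r+\beta)$, so all the inverses above are given by Neumann series. Also $Z$, $x_i$ and $q_i^{-1}$ are $O(1)$-Lipschitz in $u$. Hence $\Lambda_i'$ has size $O((r+\beta)^2)$ and Lipschitz constant $O(r+\beta)$. By \eqref{EstG}, both the size and the Lipschitz constant of $s_i'$ are $O(Dt\epsilon^2)=O(\beta^2)$.

We can therefore fix $r$, depending only on $m$, such that for all small $\beta_0$ the map $\Psi_t$ is a $1/2$-contraction of the ball into itself. Its unique fixed point is continuous in $t$. At this point $x_i=O(1)$ and $\sigma_i=\epsilon+O(t\epsilon^2)=O(\epsilon)$.

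\emph{The true solution.} Take $\mathcal B=N$, $\mathcal T=N\otimes_{\min}M_0^{\op}$, $X_i=d_0d_i$ and
\begin{equation}\label{DefE}
\E_{ik}(v):=(\id\otimes\tau)(d_ivd_k).
\end{equation}
These maps are contractions by the Schwarz inequality, since $(\id\otimes\tau)(d_i^2)=1$. Lemma \ref{Norm} gives $\|X_i\|\le5\sqrt D$. So \eqref{Data} holds.

Let $u$ consist of the operators $\Lambda_i$ and $s_i:=D(\sigma_i-\epsilon)$ of section 2. By \eqref{EstG}, $s_i=O(\beta^2)$. Moreover
\begin{equation*}
\Lambda_i=\epsilon\,\Phi(S_i(Y_i))+D^{-1}S_i(x_is_i),\qquad
\Lambda_0=\sum_{i\ge1}\big[\epsilon\,\Phi(S_0(Y_i^*))+D^{-1}S_0(x_i^*s_i^*)\big].
\end{equation*}
Since $S_i(Y_i)=Y_i(\sum_\alpha a_{i\alpha}Y_ia_{i\alpha}^*)Y_i^*$, Lemma \ref{Norm} shows that all of these are $O(\beta)$. For small $\beta_0$, the vector $u$ thus lies in the ball, and $\|Z\|\le1/2$ both in $M_{m+1}(\mathcal T)$ and on $L^2(M)^{m+1}$.

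Put $F_{ik}':=I_i^{-1/2}F_{ik}$. As $c_i\cdot F_{ik}=I_iF_{ik}$, we have $F_{ik}=d_i\cdot F_{ik}'$. Multiply the $i$-th equation of \eqref{Lin} by $I_i^{-1/2}$, which commutes with $\Lambda_i$. Since $Z_{0i}=d_0\sigma_id_i$, the result is $(1-Z)\cdot F'=d\cdot\tau$, where $d:=\operatorname{diag}(d_i)$. By iteration,
\begin{equation*}
F=d\,(1+Z+\dots+Z^{n-1})\,d\cdot\tau+dZ^n\cdot F'.
\end{equation*}
At $y=1$, the $(i,k)$ entry of the last term is $\Phi((dZ^nv)_iY_k^*)$, where $v:=(I_l^{-1/2}Y_l)_l\in L^2(M)^{m+1}$. It tends to zero in $L^2$, whence
\begin{equation*}
\Phi(Y_iY_k^*)=\E_{ik}\big([(1-Z)^{-1}]_{ik}\big).
\end{equation*}
For $k=0$, this shows that the element $x_i$ attached to $u$ is $\Phi(Y_i)$. For $k=i$, it reads $1=1-\Lambda_i+\Lambda_i'$, because $\Lambda_i$ commutes with $d_i$. So $\Lambda_i'=\Lambda_i$.

Finally $q_i$ is invertible on $\T$, so $\mu_i=q_i^{-1}\eta_t$ by Proposition \ref{System}. Since $\mu_i(1)=1$, we get $\epsilon\sigma_i^{-1}=1+\int(\epsilon G-1)q_i^{-1}d\eta_t$, that is, $s_i'=s_i$. Hence $u$ is the fixed point.

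\emph{The differentiable solution.} Now take $\mathcal B=\F^1$ and $\mathcal T=\mathcal T^1$. Define $c_i,d_i\in A_i\otimes M_0^{\op}$ as before, with $a_{i\alpha}$ in place of $b_{i\alpha}$, and define $\E_{ik}$ by \eqref{DefE}. Choose $\chi\in C_c^\infty(\mathbb R)$ with values in $[0,1]$, equal to $1$ on $[0,25D]$ and to $0$ beyond $36D$. Put
\begin{equation*}
X_i:=d_0d_i\,\chi(d_ic_0d_i)\in\mathcal T^1.
\end{equation*}
Its $C^*$-norm is at most $6\sqrt D$. The maps $\E_{ik}$ are contractive for the $C^*$-norm, also on $\mathcal G\otimes_{\min}M_0^{\op}$. By the Leibniz rule, $\|\nabla\E_{ik}(v)\|\le\|\nabla v\|+C\|v\|$, with $C$ independent of $v$ and $t$. So \eqref{Data} holds for the norm $\|\cdot\|_\kappa$ once $\kappa$ is small, independently of $t$.

Let $\tilde u(t)$ be the fixed point in this setting, with associated elements $\tilde x_i,\tilde\sigma_i$. The contractive $*$-homomorphism $\pi_t\otimes\id$ intertwines the maps $\E_{ik}$. By the choice of $\chi$, it sends $X_i$ to $d_0d_i$. It therefore sends $\tilde u(t)$ to a fixed point in the ball of the previous setting, and this fixed point must be $u$. In view of \eqref{Grad}, the elements $V_i:=\frac12(\tilde\sigma_i\tilde x_i-\tilde x_i^*\tilde\sigma_i^*)$ have the required properties.
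\end{proof}

\section{The flow and its inverse}
For an $m$-tuple $w$ of unitaries of $\F$, let $\theta_w$ be the endomorphism of $\F$ which fixes $A_0$ and sends $a\in A_i$ to $w_iaw_i^*$. Tuples carry the maximum norm, and $\|\cdot\|_1$ is the norm $\|\cdot\|_\kappa$ with $\kappa=1$.

Let $k$ be an $m$-tuple of skew-adjoint elements of $\mathcal G$. For $p\in\mathcal P$, let $\nabla p[w;k]$ be obtained from $\nabla p$ by applying $\theta_w$ to the letters and replacing $h_i$ by $k_i$. This expression is real-linear in $k$, and by universality its norm is at most $\|\nabla p\|\,\|k\|$. It therefore extends to $p\in\F^1$. We write $\nabla_kp:=\nabla p[1;k]$. The following chain rules are checked on $\mathcal P$ and extend to $p\in\F^1$ by density.
\begin{enumerate}[(a)]
\item Along a $C^1$ path of unitary tuples, $\frac{d}{ds}\theta_w(p)=\nabla p[w;\dot ww^*]$. Joining $w$ to $w'$ by exponentials when $\|w-w'\|<2$, we get in all cases $\|\theta_w(p)-\theta_{w'}(p)\|\le2\|p\|_1\|w-w'\|$.
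\item If the $w_i$ belong to $\F^1$, then $\theta_w(p)\in\F^1$ and $\nabla\theta_w(p)=\nabla p[w;\omega]$, where $\omega_i:=(\nabla w_i)w_i^*+w_ih_iw_i^*$.
\end{enumerate}
Let $\tau_\infty$ be the free product trace on $\F$. It is the weak$^*$ limit of $\tau_t$.

\begin{prop}\label{Flow}
Let $T$ be as in Proposition \ref{Lift}. For every $s\ge T$, there is a unitary tuple $w$ with $\|w-1\|=O(e^{-s/2})$ such that $\theta_w$ is an automorphism of $\F$ and $\tau_s\circ\theta_w=\tau_\infty$.
\end{prop}
\begin{proof}
We first find the equation satisfied by $\tau_t$. By \cite{Bi1} and the proof of Lemma \ref{IBP}, for $n\ge1$,
\begin{equation*}
\dot m_n=-\frac n2\sum_{k=0}^{n-1}m_km_{n-k}=-\frac n2\,\tau(\Pi Y^n)=-\frac n2\int_\T\xi z^n\,d\eta_t.
\end{equation*}
So $\eta_t$ solves the continuity equation of the smooth vector field $\dot z=-\frac12\xi z$ on $\T$, and it is the image of $\eta_T$ under the corresponding flow $\varphi_t$. We may thus compute $\tau_t$ with $\varphi_t(Y_i(T))$ in place of $Y_i(t)$. Then $\frac{d}{dt}\pi_t(a)=-\frac12[\xi_i,\pi_t(a)]$ for $a\in A_i$. In the trace of a product of $\xi_i$ with elements of $N$, we may replace $\xi_i$ by $j_i$. Hence
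\begin{equation}\label{Cont}
\frac{d}{dt}\tau_t(p)=\tau_t(\nabla_{V(t)}p)
\end{equation}
for $p\in\mathcal P$. Through its integrated form, this equation extends to $p\in\F^1$.

Next we build the flow. For $s,t\ge T$, let $w(t,s)$ solve
\begin{equation}\label{ODE}
\partial_tw_i=\theta_w(V_i(t))\,w_i,\qquad w_i(s,s)=1.
\end{equation}
By (a), the right-hand side is Lipschitz on unitary tuples, with a constant at most $3\|V(t)\|_1$, which is integrable on $[T,\infty)$. There is thus a unique global unitary solution. It is obtained by Picard iteration, solving at each stage a linear equation with skew-adjoint coefficients.

Put $\theta_{t,s}:=\theta_{w(t,s)}$. Since $\theta_v\circ\theta_w=\theta_{\theta_v(w)v}$, uniqueness gives
\begin{equation}\label{Cocycle}
\theta_{t,r}=\theta_{s,r}\circ\theta_{t,s}.
\end{equation}
In particular $\theta_{t,s}$ and $\theta_{s,t}$ are inverse to each other. As $t\to\infty$, the tuple $w(t,s)$ converges in norm to some $w$ with $\|w-1\|\le\int_s^\infty\|V\|=O(e^{-s/2})$. The tuple $w(s,t)$ converges as well. Indeed, for $t'>t$ the solutions $w(\cdot,t)$ and $w(\cdot,t')$ differ by at most $\int_t^\infty\|V\|$ at time $t$, and Gronwall's lemma applies. Hence $\theta_w$ is an automorphism.

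It remains to prove that $\tau_s\circ\theta_{t,s}=\tau_t$ for $T\le s\le t$, and to let $t\to\infty$. Approximate $V$ in $\F^1$, uniformly on $[T,t]$, by continuous piecewise affine paths $V^n$ of skew-adjoint tuples in $\mathcal P$. Let $w^n$ and $\theta^n$ be the associated flows. By Gronwall's lemma, $w^n\to w(\cdot,\cdot)$ in norm.

For $V^n$, the right-hand side of \eqref{ODE} is a $*$-polynomial in the unknown. So the equation can be solved locally in $\F^1$, and this solution agrees with $w^n$. The tuple $\omega$ attached to it by (b) starts from $(h_i)$ and satisfies
\begin{equation*}
\dot\omega_i=\nabla V_i^n[w^n;\omega]+[\theta_{w^n}(V_i^n),\omega_i].
\end{equation*}
Hence $\|\omega\|\le\exp(2\int_T^t\|V^n\|_1)$, and the solution stays in $\F^1$. For $p\in\mathcal P$, it follows that $p_s^n:=\theta^n_{t,s}(p)$ is bounded in $\F^1$, uniformly in $n$ and $s\in[T,t]$.

By \eqref{Cocycle}, $p^n_{s+h}=\theta^n_{s,s+h}(p^n_s)$, and $w^n(s,s+h)=1-hV^n(s)+o(h)$. So (a) gives $\partial_sp_s^n=-\nabla_{V^n(s)}p_s^n$ in norm. Together with \eqref{Cont}, this yields
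\begin{equation*}
\frac{d}{ds}\tau_s(p_s^n)=\tau_s\big(\nabla_{V(s)-V^n(s)}\,p_s^n\big),
\end{equation*}
which tends to zero uniformly in $s$. Since $p_t^n=p$, we conclude that $\tau_s(\theta_{t,s}(p))=\tau_t(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Let $t$ satisfy \eqref{Time} and let $w$ be given by Proposition \ref{Flow} with $s=T=t$. The homomorphism $\pi_t\circ\theta_w$ is the identity on $A_0$ and maps $A_i$ onto $\pi_t(w_i)B_i(t)\pi_t(w_i)^*$. These algebras are free because $\tau_t\circ\theta_w=\tau_\infty$. They generate $\mathcal C_t$ because $\theta_w$ is onto.
\end{proof}

\section{A lower bound for the liberation time}
We use Germain's theorem (\cite{Ge1}, \cite{Ge2}) in the following form. For the reduced free product of finitely many separable nuclear unital $C^*$-algebras with faithful tracial states, the group $K_1$ is the direct sum of the groups $K_1$ of the factors. The group $K_0$ is the direct sum of their groups $K_0$, with the classes of the units identified.

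\begin{proof}[Proof of Theorem \ref{Sharp}]
(i) Write $Y=Y_1(t)$ and $D=D(A)$. The assumption means that $4/\sqrt D<\epsilon$; in particular $A\neq\C$. Let $c$ be the sum of the units of the blocks with $n_k/\lambda_k=D$, and let $(a_\alpha)$ be the normalized matrix units of $cA$. The operator
\begin{equation*}
H:=D^{-1}\sum_\alpha a_\alpha Y^*a_\alpha^*
\end{equation*}
commutes with $A$, and $YH\in\mathcal C_t$. By Lemma \ref{Norm}, $\|H-\epsilon c\|\le4/\sqrt D<\epsilon$. So $H$ is invertible in $cMc$, and the polar part of $YH$ belongs to $\mathcal C_t$. This partial isometry carries a minimal projection $e$ of $cA$ onto $YeY^*$. Thus $[e]=[YeY^*]$ in $K_0(\mathcal C_t)$.

If the pair were liberated, the two copies of $e$ would have the same class in $K_0(A*_rA)$. By Germain's theorem, $[e]$ would then be an integer multiple of $[1]$ in $K_0(A)$. This forces $A=\C$, a contradiction.

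Under the additional assumptions, $c=1$ and $C^*(A,Y)=A*_rC(\T)$. The element $YH$ is invertible in $\mathcal C_t$, and its class in $K_1(A*_rC(\T))=\mathbb Z$ is the generator $[Y]$. Hence $K_1(\mathcal C_t)\ne0$, whereas $K_1(A*_rA)=0$.

(ii) An infinite-dimensional $C^*$-algebra contains a sequence of pairwise orthogonal positive elements $e_n$ of norm one, and then $\|e_n\|_2\to0$. The inequality \eqref{Khin} does not use finite dimensionality, and it gives
\begin{equation}\label{Stay}
\|e_n\,Ye_nY^*\|=\|e_nYe_n\|\ge\epsilon-4\|e_n\|_2.
\end{equation}
Suppose that $w\in\mathcal C_t$ is a unitary such that $A$ and $\tilde A:=wYAY^*w^*$ are free and generate $\mathcal C_t$. Put $\tilde e_n:=wYe_nY^*w^*$. The left-hand side of \eqref{Stay} equals $\|e_nw^*\tilde e_n\|$. We reach a contradiction by showing that $\|e_nv\tilde e_n\|\to0$ for every $v\in\mathcal C_t$.

By density and linearity, we may take $v=av_0\tilde a$, where $a\in A$, $\tilde a\in\tilde A$, and $v_0$ is either $1$ or a reduced word beginning in $\tilde A$ and ending in $A$. The traces of $e_na$ and $\tilde a\tilde e_n$ tend to zero. Up to $o(1)$, the product $e_nv\tilde e_n$ is therefore a reduced word $u_1\cdots u_k$ of fixed length $k\ge2$, whose letters are bounded and whose two end letters tend to zero in $L^2$. The decomposition of each letter into creation, annihilation and diagonal parts gives (see \cite{RX})
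\begin{equation*}
\|u_1\cdots u_k\|\le(2k+1)\max_l\Big(\|u_l\|\prod_{l'\ne l}\|u_{l'}\|_2\Big),
\end{equation*}
and the right-hand side tends to zero.
\end{proof}

\section{Consequences and further questions}
Combining Theorem \ref{Main} with Germain's theorem, we come back to the connectedness of supports, now for all polynomials at once.

\begin{cor}
Under the assumptions of Theorem \ref{Main}, including \eqref{Time}, let $X\in\mathcal C_t$ be self-adjoint. On each gap of the spectrum of $X$, the value of its distribution function lies in the subgroup of $\mathbb R$ generated by the traces of the projections of $A_0,\dots,A_m$. If $A_i=\C^{n_i}$ with uniform weights, then
\begin{equation*}
\mathcal C_t\cong C_r^*(\mathbb Z/n_0*\dots*\mathbb Z/n_m),
\end{equation*}
and the spectrum of $X$ has at most $\operatorname{lcm}(n_0,\dots,n_m)$ connected components.
\end{cor}
\begin{proof}
The spectral projection attached to a closed and open part of the spectrum lies in $\mathcal C_t$, whose group $K_0$ is generated by the classes of the projections of the free factors. Its trace is positive when the part is nonempty.
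\end{proof}

Likewise, under \eqref{Time}, the von Neumann algebra $\mathcal C_t''$ is described by Dykema's computation of free products of finite-dimensional algebras (\cite{Dyk}).

\begin{remark}
For general initial positions, a waiting time is needed for von Neumann algebras as well. By \cite{MIP}, there are unitaries $u_1=1,u_2,\dots,u_n$ generating a tracial von Neumann algebra which is not Connes embeddable. Take $A_0=M_n(\C)\otimes1$ and $A_1=uA_0u^*$ with $u=\operatorname{diag}(u_1,\dots,u_n)$. The embeddable traces on $\F$ form a weak$^*$ closed set, which does not contain $\tau_0$. So for small $t$, the algebra $\mathcal C_t''$ is not embeddable, and it differs from $M_n(\C)*M_n(\C)$.
\end{remark}

Two questions are left open. The first is whether the term $\log\log(3D)$ in \eqref{Time} can be removed. In our proof it comes from the factor $t$ in \eqref{EstG}, that is, from $m_2=(1-t)m_1^2$. The second is whether, for $A_0=A_1=A$ finite-dimensional, the von Neumann algebra $\mathcal C_t''$ is the free product at every $t>0$, even while Theorem \ref{Sharp} excludes liberation of the $C^*$-algebra. The relations of section 2 hold at all these times, but we have shown that they determine the liberation gradient only under \eqref{Time}.

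\end{document}
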